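# Jaccard Is Near-Linear, Then Exponential: Convex Calibration Near Label Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex surrogate for $s$-label Jaccard loss needs at least $2^{s-1}$ coordinates to be calibrated for all outcome laws, while $s$ coordinates suffice for independent labels. We determine, up to a constant factor, how much dependence separates the two cases. Let $D_s(\varepsilon)$ be the convex calibration dimension on laws within total variation $\varepsilon$ of a product law, with two empty sets scoring one. For every $\beta>0$ and all large $s$,

$$D_s(\varepsilon)=O(s\log s)\ \text{ if }\ \varepsilon\le c\,\frac{\log^2 s}{s^3},\qquad D_s(\varepsilon)\ge 2^{(1-\beta)s}\ \text{ if }\ \varepsilon\ge C_\beta\frac{\log^2 s}{s^3}.$$

If the Bayes score must also be at least a fixed $\theta\in(0,1)$, the jump from $O(s\log s)$ to $2^{\Omega(s)}$ occurs at $\varepsilon=\Theta(1/s)$. The lower-bound witness is a mixture of three product laws. The upper bound rests on a quantitative submodularity inequality for the harmonic mean of the union size, which lets one convex loss locate every Bayes report exactly. This loss cannot be replaced by regression on fixed features: without a score restriction, those need $(1-o(1))2^s$ coordinates for every $\varepsilon>0$.

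## 1 Introduction

The Jaccard score, or intersection over union, of a report $B\subseteq[s]$ against an outcome $A\subseteq[s]$ is $|A\cap B|/|A\cup B|$. Dewasurendra (2026) and Zhang (2026) proved that a convex surrogate calibrated for this score on all outcome laws has dimension at least $2^{s-1}$. Their witness is a particular dependent law with factorial weights, under which more than half of the reports tie.

For independent labels the problem is much smaller. A Bayes report can be found by ranking the $s$ marginal probabilities (Dai and Li, 2023), so regressing the marginals is calibrated. Independence seldom holds exactly, and neither result says what happens close to it. Dewasurendra (2026) explicitly leaves room for low-dimensional surrogates on restricted families of laws.

We locate the boundary. Let $D_s(\theta,\varepsilon)$ be the convex calibration dimension on laws that have Bayes score at least $\theta$ and are within total variation $\varepsilon$ of a product law. Put

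$$\vartheta=\max\{\theta,\ (\log s)/s\}.$$

For large $s$ and $\theta$ bounded away from one, we prove

$$0<\varepsilon\le c\,\frac{\vartheta^2}{s}\ \Longrightarrow\ cs\le D_s(\theta,\varepsilon)\le Cs\log s,\qquad \varepsilon\ge C\,\frac{\vartheta^2}{s}\ \Longrightarrow\ D_s(\theta,\varepsilon)\ge2^{cs}. \tag{1}$$

The exponential obstruction therefore survives under polynomially small dependence. When $\theta=0$, almost its whole exponent survives. Reducing the dependence by a further constant factor removes it.

Both halves of (1) come from one function. Under independence, the expected score of $B$ is a modular function divided by the harmonic mean $h(B)$ of $|A\cup B|$. This harmonic mean is nearly modular, so exponentially many reports can be nearly tied. A small contamination then makes a whole layer of them optimal.

The harmonic mean is also submodular, with a curvature that we bound from below. Under weaker contamination this curvature dominates, and the nonempty Bayes reports form a chain. We find the chain in $O(\log s)$ rounds of $s$ expectations each, and combine the rounds into one convex loss.

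## 2 Setting and Restricted Calibration Dimension

Let $\mathcal Y=2^{[s]}$ and let $\Delta$ be its probability simplex. Write $J(A,B)$ for the Jaccard score, with $J(\varnothing,\varnothing)=1$, and set

$$F_p(B)=\mathbb E_{A\sim p}J(A,B),\qquad \operatorname{opt}(p)=\arg\max_BF_p(B).$$

For $q\in[0,1]^s$, let $\pi_q$ be the product law with marginals $q$. We study the compact family

$$\mathcal P(\theta,\varepsilon)=\Big\{p\in\Delta:\ \min_q\operatorname{TV}(p,\pi_q)\le\varepsilon,\ \ \max_BF_p(B)\ge\theta\Big\}.$$

A $d$-dimensional convex surrogate is a family of convex functions $\psi_A:\mathcal C\to\mathbb R_+$ on a convex set $\mathcal C\subseteq\mathbb R^d$, with a link $\operatorname{pred}:\mathcal C\to\mathcal Y$. It is *calibrated on* $\mathcal P$ if every $p\in\mathcal P$ satisfies

$$\inf_{v:\ \operatorname{pred}(v)\notin\operatorname{opt}(p)}\mathbb E_p\psi_A(v)>\inf_{v\in\mathcal C}\mathbb E_p\psi_A(v). \tag{2}$$

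The least such $d$ for $\mathcal P(\theta,\varepsilon)$ is $D_s(\theta,\varepsilon)$, and $D_s(\varepsilon)=D_s(0,\varepsilon)$. Logarithms are natural, and $\lesssim$ hides absolute constants.

We use three published results.

1. The matrix $J$ is nonsingular (Bouchard et al., 2013; see also Dewasurendra, 2026, Lemma 1).
2. Consider any nonnegative loss matrix, and let $Q$ be the set of laws under which a given report is optimal. For $p\in Q$, every convex surrogate calibrated on the whole simplex has dimension at least $|\operatorname{supp}p|-\dim\operatorname{lin}_Q(p)-1$. Here $\operatorname{lin}_Q(p)$ is the space of two-sided feasible directions of $Q$ at $p$ (Ramaswamy and Agarwal, 2016, Theorem 16).
3. The greedy and min–max theorems for submodular functions (Edmonds, 1970), in the form below.

For $x\notin B$ write $B+x=B\cup\{x\}$ and $\partial_xf(B)=f(B+x)-f(B)$. Iterated differences always involve distinct labels outside $B$. A function is submodular when all $\partial_x\partial_yf\le0$. Suppose $f(\varnothing)=0$. For an ordering $\omega$ of $[s]$, let $P_i$ be the set of predecessors of $i$, and define

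$$f^\omega(B)=\sum_{i\in B}\partial_if(P_i),\qquad f^\nu=\mathbb E_{\omega\sim\nu}f^\omega.$$

The map $f\mapsto f^\nu$ is linear and fixes modular functions. If $f$ is submodular, then $f^\nu\le f$ for all $\nu$. If also $f\ge0$, then $f^\nu\ge0$ for some $\nu$.

Comparing $f^\omega(B)$ term by term with $f(B)=\sum_{i\in B}\partial_if(P_i\cap B)$ gives one more fact. If $-\partial_x\partial_yf\ge\kappa_0\ge0$ everywhere, then

$$f(B)-f^\nu(B)\ge\kappa_0\Pr_{\omega\sim\nu}\{B\text{ is not a prefix of }\omega\}. \tag{3}$$

We first localize the feasible-subspace bound.

**Lemma 1 (Local ties).** *Suppose $p$ has full support and $\mathcal P$ contains a neighborhood of $p$ in $\Delta$. Every convex surrogate calibrated on $\mathcal P$ has dimension at least $|\operatorname{opt}(p)|-1$.*

*Proof.* Put $p^A=(1-\eta)p+\eta e_A$, with $\eta>0$ so small that all mixtures of these laws lie in $\mathcal P$. The convex surrogate $\psi'_A=\mathbb E_{A'\sim p^A}\psi_{A'}$ is calibrated on all of $\Delta$ for the loss $L'(A,B)=1-F_{p^A}(B)$.

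The Bayes reports of $L'$ at $p$ are $\operatorname{opt}(p)$. Fix one of them, $B_0$. The differences between its column and the other tied columns are $\eta(J_{\cdot,B}-J_{\cdot,B_0})$. They are linearly independent and orthogonal to $p$, so they are also independent of the normalization vector $\mathbf 1$. The two-sided feasible space has dimension $2^s-|\operatorname{opt}(p)|$, and result 2 applies. □

## 3 Geometry of Independent Labels

Fix $q$ and let $A\sim\pi_q$. Define

$$\mu(B)=\sum_{i\in B}q_i,\qquad M=\mu([s]),\qquad u(B)=\mathbb E|A\cup B|,\qquad \sigma^2(B)=\sum_{i\notin B}q_i(1-q_i).$$

Note that $\max\{|B|,M\}\le u(B)\le\min\{s,|B|+M\}$. The harmonic mean of the union size is

$$h(B)=\big(\mathbb E|A\cup B|^{-1}\big)^{-1}\quad(B\ne\varnothing),\qquad h(\varnothing)=0.$$

The variables $|A\cap B|$ and $|A\cup B|$ depend on disjoint sets of labels. Hence $F_{\pi_q}(B)=\mu(B)/h(B)$ for nonempty $B$.

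Let $V$ be a positive integer plus a sum of independent Bernoulli variables, and let $v=\mathbb EV$. Since $\mathbb E\,t^{V-1}\le e^{-(v-1)(1-t)}$ on $[0,1]$,

$$\mathbb E\frac1{V(V+1)\cdots(V+k-1)}=\int_0^1\frac{(1-t)^{k-1}}{(k-1)!}\,\mathbb E\,t^{V-1}\,dt\le\frac1{(v-1)^k}.$$

Together with $V\ge1$, this gives

$$\mathbb EV^{-1}\le\min\{1,(v-1)^{-1}\}\le2/v,\qquad \mathbb EV^{-k}\lesssim v^{-k}\quad(k\le3). \tag{4}$$

**Lemma 2 (Near modularity).** *For nonempty $B$ and $x\notin B$,*

$$\max\{|B|,u/2\}\le h\le u,\qquad u-h\le\min\{1,M/|B|\},\qquad \frac{1-q_x}4\le\partial_xh\lesssim1-q_x.$$

*The lower bound on $\partial_xh$ also holds at $B=\varnothing$.*

*Proof.* Jensen's inequality and (4) give the first claim and $u-h\le1$. With $U=|A\cup B|$,

$$u-h=uh\,\mathbb E\frac{(U-u)^2}{u^2U}\le\frac{\sigma^2}{|B|}\le\frac M{|B|}.$$

For $V=|B\cup(A\setminus\{x\})|$,

$$\partial_xh(B)=(1-q_x)\,h(B)\,h(B+x)\,\mathbb E\frac1{V(V+1)}.$$

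Here $v\le u(B)\le u(B+x)=v+1$. Jensen's inequality gives the lower bound, and (4) gives the upper bound. Finally, $\partial_xh(\varnothing)\ge1$. □

The next inequality sets the scale of the threshold.

**Lemma 3 (Curvature).** *The function $h$ is submodular. For $\kappa=-\partial_x\partial_yh(B)$,*

$$\kappa\gtrsim(1-q_x)(1-q_y)\left(\frac{q_x+q_y}{u(B)^2}+\frac{\sigma^2(B)}{u(B)^3}\right)\quad\text{if }B\ne\varnothing, \tag{5}$$

*and $\kappa\gtrsim\max\{q_x,q_y\}(1+M)$ if $B=\varnothing$.*

*Proof.* Put $r_i=1-q_i$ and $V=|B\cup(A\setminus\{x,y\})|$. Let

$$w=\frac1{(V+1)(V+2)},\qquad a=\mathbb E\frac1{V+2},\qquad d=\mathbb Ew.$$

The reciprocals of $h$ at $B+x+y$, $B+x$ and $B+y$ are $a$, $g_x=a+r_yd$ and $g_y=a+r_xd$. Therefore

$$h(B+x)+h(B+y)-h(B+x+y)=\frac{a^2-r_xr_yd^2}{ag_xg_y}. \tag{6}$$

If $B=\varnothing$, this equals $\kappa$. Since $d\le a$, it is at least $(1-r_xr_y)/(4a)$. The claim follows from $1/a=h(\{x,y\})\ge\max\{2,M/2\}$.

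Now let $B\ne\varnothing$ and put $e=2\,\mathbb E[w/V]$. Then $1/h(B)=g_0:=a+(r_x+r_y)d+r_xr_ye$. Subtracting $1/g_0$ from (6) gives

$$\begin{aligned}\kappa\,ag_0g_xg_y&=r_xr_y\big[a^2e-2ad^2-(r_x+r_y)d^3-r_xr_yd^2e\big]\\&\ge r_xr_y\big[(a+d)\{(a-d)e-2d^2\}+(q_x+q_y)d^3\big].\end{aligned} \tag{7}$$

Let $(V',w')$ be an independent copy of $(V,w)$, and let $v=\mathbb EV$. Because $a-d=\mathbb E[Vw]$,

$$(a-d)e-2d^2=\mathbb E\frac{ww'(V-V')^2}{VV'}\ge\mathbb E\frac{(V-V')^2}{(V+1)^3(V'+1)^3}\ge\frac{2\operatorname{Var}V}{(v+3/2)^6}.$$

For the last step, assume $\operatorname{Var}V>0$ and apply Jensen's inequality under the law tilted by $(V-V')^2$. Under that law both variables have mean $v+\mathbb E(V-v)^3/(2\operatorname{Var}V)$. This is at most $v+1/2$, because the third central moment of a Bernoulli sum is at most its variance.

Finally, $d\ge a^2$, $a\ge1/(v+2)$, and $g_0,g_x,g_y\le2/v$. Also $u/3\le v\le u$ and $\sigma^2(B)\le\operatorname{Var}V+q_x+q_y$. Substitution into (7) proves (5). □

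Submodularity already gives two lower bounds that hold at every positive distance from independence.

**Proposition 4 (A chain of ties).** *Let $s\ge3$, $\theta<1$, $\varepsilon>0$, and $t=\lfloor\vartheta s\rfloor+1$.*

*(a) We have $D_s(\theta,\varepsilon)\ge s-t$.*

*(b) Let $\Gamma:\mathcal Y\to\mathbb R^d$. If some link maps $\mathbb E_p\Gamma(A)$ into $\operatorname{opt}(p)$ for every $p\in\mathcal P(\theta,\varepsilon)$, then $d\ge\sum_{k\ge t}\binom sk-2$.*

*Proof.* Pick $\lambda\in(\vartheta,t/s)$. The value $h([k])$ depends only on $q_{k+1},\dots,q_s$. For $k=s,s-1,\dots,t+1$, choose $q_k\in(0,1)$ with

$$q_k=\lambda\big(h([k])-h([k-1])\big).$$

A solution exists because the right side is continuous, positive at $q_k=0$, and zero at $q_k=1$. For $i\le t$, set $q_i=\lambda h([t])/t\in(0,1)$.

The submodular function $G=\lambda h-\mu$ vanishes at $\varnothing,[t],[t+1],\dots,[s]$. Let $\nu$ order $[t]$ uniformly and then list $t+1,\dots,s$. Symmetry gives $G^\nu=0$, so $G\ge0$. Moreover $M=\lambda s$, so the empty report scores at most $e^{-\lambda s}<1/s<\lambda$. Thus $[t],\dots,[s]$ are Bayes optimal under $\pi_q$, with score $\lambda>\theta$. Lemma 1 proves (a).

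For (b), consider the vectors $v$ with $\sum_Av_A=0$ and $\sum_Av_A\Gamma(A)=0$. They form a space of codimension at most $d+1$. For small $\eta$, the report chosen at $\pi_q$ must be optimal at both $\pi_q\pm\eta v$. Hence $v$ preserves every Bayes tie at $\pi_q$. Permuting the labels shows that $v\perp J_{\cdot,B}-J_{\cdot,[s]}$ whenever $|B|\ge t$. These differences span a space of dimension $\sum_{k\ge t}\binom sk-1$. □

## 4 A Contaminated Bayes Face

Like the factorial witness, our witness separates core labels from optional ones. We make all supersets of the core nearly tie under a product law. We then add a little mass that favors using half of the optional labels.

**Theorem 5 (Exponential dimension).** *Fix $\theta_0\ge0$, $\tau\in(\theta_0^2,1)$ and $\beta>0$. There is $C$ such that, whenever $s\ge C$, $0\le\theta\le\theta_0$ and $\varepsilon\ge C\vartheta^2/s$,*

$$D_s(\theta,\varepsilon)\ge2^{(1-\tau-\beta)s}.$$

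*Proof.* Let $t=\lceil\tau s\rceil$ and $n=s-t$. Call $[t]$ the core and the other labels optional. For a report $B$, let $j$ count the core labels it omits, and let $x$ be the fraction of optional labels it includes. We take $s$ large throughout.

*The product law.* Put $\lambda=\vartheta(1+s^{-1/2})$, so $\lambda^2<\tau$. Let $\pi$ be the product law with

$$q_i=\lambda+\frac{\lambda^2n}{(1+\lambda)t}\quad(i\le t),\qquad q_i=\frac\lambda{1+\lambda}\quad(i>t).$$

These numbers lie in $(0,1)$ because $\lambda^2s<t$. They satisfy $M=\lambda s$ and

$$\lambda u(B)-\mu(B)=\lambda M-\sum_{i\in B}\big((1+\lambda)q_i-\lambda\big)=j\lambda^2s/t.$$

For nonempty $B$, it follows that

$$F_\pi(B)-\lambda=\frac{\lambda(u-h)-j\lambda^2s/t}{h}.$$

In particular, $F_\pi(B)\ge\lambda$ when $j=0$. We claim that every report satisfies

$$F_\pi(B)\le\lambda+\left(\frac4{\tau^2}-\frac j4\right)\frac{\lambda^2}s. \tag{8}$$

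If $j\le t/2$, Lemma 2 gives $u-h\le2\lambda s/t$ and $t/2\le h\le s$, which imply (8). If $j>t/2$ and $B\ne\varnothing$, the numerator is at most $\lambda-\lambda^2s/2\le-\lambda^2s/4$, since $\lambda s\ge\log s\ge4$. Thus $F_\pi(B)\le\lambda-\lambda^2/4$, which again implies (8). The empty report obeys the same bound because $\pi(\varnothing)\le e^{-\lambda s}\le1/s$.

*The contamination.* Put $\alpha=\tau/(1-\tau)$. Fix $0<r_0<r_1<1$ with $r_1(\alpha+r_1)<\alpha(1-r_1)$. For $i\in\{0,1\}$, let $\pi^{(i)}$ be the product law with core marginals $i$ and optional marginals $r_i$. For bounded $j$, Lemma 2 gives $F_{\pi^{(i)}}(B)=f_i(x)+O(1/s)$, where

$$f_i(x)=\frac{i\alpha+r_ix}{d_i(x)},\qquad d_i(x)=\alpha+x+r_i(1-x).$$

The derivatives are

$$f_0'=\frac{r_0(\alpha+r_0)}{d_0^2}>0,\qquad f_1'=-\frac{\alpha(1-r_1)-r_1(\alpha+r_1)}{d_1^2}<0.$$

Since $r_1>r_0$, the ratio $d_1/d_0$ strictly decreases on $[0,1]$, and so does $f_0'/|f_1'|$. Choose the convex combination $f$ of $f_0,f_1$ with $f'(1/2)=0$. Its unique maximizer on $[0,1]$ is $1/2$. Let $p'$ be the corresponding mixture of $\pi^{(0)}$ and $\pi^{(1)}$.

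*The Bayes reports.* For a constant $K$, set

$$p=(1-w)\pi+wp',\qquad w=K\lambda^2/s\le1/2.$$

Let $B\in\operatorname{opt}(p)$, and let $B^\circ$ consist of the core and $\lfloor n/2\rfloor$ optional labels. Optimality and (8) give

$$(1-w)\left(\frac j4-\frac4{\tau^2}\right)\le K\big(F_{p'}(B)-F_{p'}(B^\circ)\big).$$

This first shows that $j\le16/\tau^2+8K$ is bounded. It then gives

$$f(1/2)-f(x)\le\frac4{\tau^2K}+O(1/s).$$

Choose $K$ so large that this forces the binary entropy of $x$ to be at least $1-\beta/2$ bits. The law $p$ is invariant under permutations of the optional labels, so

$$|\operatorname{opt}(p)|\ge\binom n{xn}\ge\frac{2^{(1-\beta/2)n}}{n+1}\ge2^{(1-\tau-\beta)s}+1,$$

where we assume without loss of generality that $\beta<1-\tau$.

Finally, $p$ has full support and $F_p([s])\ge(1-w)\lambda>\theta$. If $C\ge4K$, then $\operatorname{TV}(p,\pi)\le w<\varepsilon$. Lemma 1 completes the proof. □

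## 5 Stability Below the Threshold

In this section and the next,

$$\varepsilon=\rho\,\vartheta^2/s,$$

where $\rho$ is at most a small absolute constant and $s$ is at least a large one. Let $\lambda=\lambda(p)$ be the largest score of a nonempty report. Let $\mathcal P^+$ be the compact set of laws within $\varepsilon$ of a product law that satisfy $\lambda\ge\vartheta/4$.

**Lemma 6 (Score floor).** *If $p\in\mathcal P(\theta,\varepsilon)$ has a nonempty Bayes report, then $p\in\mathcal P^+$.*

*Proof.* We have $\lambda\ge\theta$. Suppose $\lambda<(\log s)/(4s)$, and let $\operatorname{TV}(p,\pi_q)\le\varepsilon$. The full report gives $\sum_iq_i\le s(\lambda+\varepsilon)\le\frac14\log s+1$. The singleton reports give $q_i\le(\lambda+\varepsilon)(1+\sum_kq_k)\le1/2$. Hence

$$F_p(\varnothing)\ge e^{-2\sum_iq_i}-\varepsilon\ge e^{-2}s^{-1/2}-\varepsilon>\lambda,$$

a contradiction. □

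A surrogate does not observe the nearby product law, but it can estimate the marginal vector $m$ of $p$. **From now on, $\mu,M,u,\sigma^2,h$ refer to $\pi_m$.** Define

$$N(B)=h(B)F_p(B).$$

Under independence $N=\mu$ is modular. The next lemma bounds the departure from modularity.

**Lemma 7 (Perturbation).** *If $p$ is within $\varepsilon$ of a product law, then $|N-\mu|\lesssim\varepsilon s$. For $b=|B|\ge1$, $u=u(B)$ and $\kappa=-\partial_x\partial_yh(B)$,*

$$|\partial_x\partial_yN(B)|\lesssim\varepsilon s\,\kappa+\frac{\varepsilon s}{u^2}+\frac{\varepsilon u}{b^2}. \tag{9}$$

*Proof.* Let $\operatorname{TV}(p,\pi_q)\le\varepsilon$, so that $\|m-q\|_\infty\le\varepsilon$. Put $W=F_p-F_{\pi_m}$. We show that its differences of order $k\le2$ satisfy

$$|\partial^kW(B)|\lesssim\varepsilon\big(b^{-k}+s\,u^{-k-1}\big). \tag{10}$$

Write $J(A,B)=I/U$, with $I$ and $U$ the intersection and union sizes. Adding a label to $A$ or to $B$ increases exactly one of $I,U$ by one. A mixed difference in $k\le3$ distinct labels, each added to either argument, therefore has magnitude at most $k!\,U^{-k}$. Since $U\ge b$, the function $F_p-F_{\pi_q}$ contributes $O(\varepsilon b^{-k})$ to (10).

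To bound $F_{\pi_q}-F_{\pi_m}$, move the marginals along the segment from $m$ to $q$. The derivative of $\partial^kF(B)$ in the $i$th marginal is

$$\mathbb E\big[\partial^kJ(A\cup\{i\},B)-\partial^kJ(A\setminus\{i\},B)\big].$$

Along the segment, the mean of $|(A\setminus\{i\})\cup B|$ is at least $\max\{1,u-1-\varepsilon s\}\gtrsim u$. By (4), the derivative is $O(u^{-k-1})$ unless $i$ is one of the $k$ differenced labels. In that case it is $O(u^{-k})$. Summing over $i$ and using $u\le s$ proves (10).

Now $N-\mu=hW$, and the case $k=0$ gives the first claim. The product rule reads

$$\begin{aligned}\partial_x\partial_y(hW)(B)={}&h(B+x+y)\,\partial_x\partial_yW(B)+\partial_xh(B+y)\,\partial_yW(B)\\&+\partial_yh(B+x)\,\partial_xW(B)-\kappa W(B).\end{aligned}$$

Lemma 2 and (10) give (9). □

The curvature of $h$ dominates (9) except at very small reports and at labels with extreme marginals. We can add curvature in those places without changing the optimum. Let

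$$\ell=\max_{B\ne\varnothing}\mu(B)/h(B),$$

which is a continuous function of $m$.

**Proposition 8 (Dominating curvature).** *For $p\in\mathcal P^+$ we have $\ell/2\le\lambda\le2\ell$. There are an absolute constant $C_0$ and a set function $H$, depending continuously on $m$ alone, such that:*

1. *$H(\varnothing)=0$, and $1/2\le H\le s^3$ on nonempty sets.*
2. *$N\le\lambda H$. If $B\ne\varnothing$ and $F_p(B)=\lambda$, then $N(B)=\lambda H(B)$ and $H(B)\le s$.*
3. *$-\partial_x\partial_yH\ge s^{-4}$ everywhere.*
4. *With $\delta=C_0\rho\ell$, both $\delta H+N$ and $\delta H-N$ are submodular.*

*Proof.* Lemma 7 gives $|\ell-\lambda|\lesssim\varepsilon s\le4\rho\lambda$, which proves the first claim. We record

$$\varepsilon s\lesssim\rho\ell^2,\qquad \frac{\log s}{8s}\le\ell\le1,\qquad 0<M\le\ell s. \tag{11}$$

The last upper bound comes from the full report.

*Optimal reports.* Fix a small absolute constant $\gamma\le1/32$, take $\rho$ small in terms of $\gamma$, and put $b_0=\gamma\ell M$. A nonempty set with $|B|<b_0$ has $N(B)\le2|B|$ and $h(B)\ge M/2$. Hence

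$$F_p(B)\le4\gamma\ell\le\lambda/4. \tag{12}$$

Now let $B\ne\varnothing$ have score $\lambda$. By (12), $|B|\ge b_0$. The function $N-\lambda h$ is nonpositive and vanishes at $B$. Comparing $B$ with its neighbors and using Lemmas 2 and 7 gives

$$m_x-O(\varepsilon s)\le O(1-m_x)\quad(x\notin B),\qquad m_y+O(\varepsilon s)\ge\lambda(1-m_y)/4\quad(y\in B).$$

By (11) and the choice of $\gamma$, the set $B$ contains every label with $m_x>1-2\gamma$ and no label with $m_y<2\gamma\ell$.

*Definition of $H$.* Let $\chi(r)=\min\{1,\max\{0,2-2r\}\}$. Set $\varphi(0)=0$, and define

$$\varphi(b)=\sum_{j=b}^s\frac{j-b+1}{j^2}\,\chi(j/b_0)\quad(b\ge1),\qquad \Pi(B)=\sum_{x\notin B}\sum_{y\in B}\left[\chi\Big(\frac{1-m_x}{2\gamma}\Big)+\chi\Big(\frac{m_y}{2\gamma\ell}\Big)\right].$$

Then $0\le\varphi\le1+\log s$, and $\varphi(b)=0$ for $b\ge b_0$. For $b\ge1$,

$$\varphi(b)-2\varphi(b+1)+\varphi(b+2)=\chi(b/b_0)/b^2.$$

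The directed cut function $\Pi$ is nonnegative and submodular, and it vanishes on nonempty sets of score $\lambda$. Put

$$H(B)=h(B)-\frac{\ell M}s\,\varphi(|B|)+s\,\Pi(B).$$

For large $s$ we have $H\ge h/2$, which gives the lower bound in item 1. The upper bound follows from $\Pi\le s^2/2$. We also have $H\ge h$ when $|B|\ge b_0$, with equality on nonempty sets of score $\lambda$. Together with (12), this proves item 2.

*Curvature.* Write $\kappa_H=-\partial_x\partial_yH(B)$. It remains to show that

$$\kappa_H\ge s^{-4},\qquad|\partial_x\partial_yN(B)|\lesssim\rho\ell\,\kappa_H. \tag{13}$$

Lemma 7 always gives $|\partial_x\partial_yN|\lesssim\varepsilon s\lesssim\rho\ell^2$. Thus (13) holds whenever $\kappa_H\gtrsim\ell$.

If $m_x$ or $m_y$ lies outside $[\gamma\ell,1-\gamma]$, the cut term gives $\kappa_H\ge s-2(1+\log s)\ge1$. Assume that both lie inside. If $B=\varnothing$, Lemma 3 gives $\kappa\gtrsim\ell(1+M)$. The $\varphi$ term subtracts at most $2\ell M(1+\log s)/s$, so again $\kappa_H\gtrsim\ell$.

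Finally let $b=|B|\ge1$. Lemma 3 gives

$$\kappa_H\ge\kappa+\frac{\ell M}{sb^2}\chi(b/b_0),\qquad\kappa\gtrsim\frac\ell{u^2}+\frac{\sigma^2}{u^3}.$$

By (11), this proves $\kappa_H\ge s^{-4}$ and controls the first two terms of (9). The third term requires

$$\frac{\ell u}{sb^2}\lesssim\kappa_H. \tag{14}$$

If $b\le b_0/2$, then $u\le2M$, and the $\varphi$ term gives (14).

Otherwise $b\gtrsim\ell M$. Let $k$ count the labels with marginal above $1/2$, so $k\le2M$. If $k\ge1$, reporting exactly those labels shows that $\ell\ge(k/2)/(k+M)\ge k/(6M)$. Thus $k\lesssim b$, and

$$u\le b+k+2\sigma^2\lesssim b+\sigma^2.$$

If $\sigma^2\le b$, then $u\lesssim b$, and the left side of (14) is $O(\ell/(su))=O(\ell/u^2)$. If $\sigma^2>b$, then $u\lesssim\sigma^2\le M$, and (11) gives

$$\frac{\ell u}{sb^2}\lesssim\frac1{s\ell M}\le\frac1{M^2}\lesssim\frac1{u^2}\lesssim\frac{\sigma^2}{u^3}.$$

This proves (14) in every case. □

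## 6 An Adaptive Upper Surrogate

An *adaptive statistic* is a map $z(p)=(z_1,\dots,z_R)$ of the form

$$z_k=\mathbb E_{A\sim p}\,\Phi_k(z_1,\dots,z_{k-1},A),$$

where each vector-valued query $\Phi_k$ is continuous. Its dimension is the total number of coordinates. We first show that such a statistic need only produce a short list of candidates.

**Lemma 9 (From lists to convex losses).** *Let $\mathcal P\subseteq\Delta$ be compact, and let $z$ be an adaptive statistic of dimension $d$. Suppose that, for every $\zeta$,*

$$\Big|\bigcup\{\operatorname{opt}(p):p\in\mathcal P,\ z(p)=\zeta\}\Big|\le\Lambda.$$

*Then some smooth, strongly convex surrogate on a box in $\mathbb R^{d+2\Lambda}$ is calibrated on $\mathcal P$.*

*Proof.* The sets $Z_B=\{z(p):p\in\mathcal P,\ B\in\operatorname{opt}(p)\}$ are compact, and no $\Lambda+1$ of them intersect. For some $r>0$, the same is true of their closed $2r$-neighborhoods. Choose smooth $w_B:\mathbb R^d\to[0,1]$ equal to one within distance $r$ of $Z_B$ and zero beyond distance $2r$.

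Let $Q$ be a $2\Lambda\times2^s$ Vandermonde matrix with distinct nodes. Any set of at most $2\Lambda$ columns is independent. Append the query

$$\Phi_{R+1}(\zeta,A)=Q\,\big(w_B(\zeta)J(A,B)\big)_{B\in\mathcal Y}.$$

By uniform approximation on a large box, replace $\Phi_1,\dots,\Phi_R$ by polynomials so that $z(p)$ moves by at most $r/2$ for every $p\in\Delta$. Successively fix a compact box for each block that contains all values of its query on the preceding boxes.

Start with $\psi^1_A(v)=\|v-\Phi_1(A)\|^2$, and define

$$\psi^k_A(\zeta,v)=\psi_A^{k-1}(\zeta)+a_k\|v-\Phi_k(\zeta,A)\|^2\qquad(2\le k\le R+1).$$

The Hessian has diagonal blocks $\nabla^2\psi^{k-1}_A+O(a_k)$ and $2a_kI$, and off-diagonal blocks $O(a_k)$. Its Schur complement is $\nabla^2\psi_A^{k-1}+O(a_k)$. It is therefore uniformly positive definite for small $a_k>0$.

The minimizer of $\mathbb E_p\psi_A^k$ satisfies $v=\mathbb E_p\Phi_k(\zeta,A)$ exactly. By strong convexity, its $\zeta$ component is within $O(\sqrt{a_k})$ of the preceding minimizer, uniformly in $p$. The queries are Lipschitz on the fixed boxes. Induction on $k$ thus shows that the minimizer can be made uniformly as close as desired to the polynomial statistic. Choose the weights so that the final minimizer $(\hat\zeta,\hat v)$ satisfies

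$$\|\hat\zeta-z(p)\|\le r,\qquad\hat v=Q\hat x,\qquad\hat x_B=w_B(\hat\zeta)F_p(B).$$

Let $p\in\mathcal P$. The vector $\hat x$ has at most $\Lambda$ nonzero entries. Its largest entries are indexed exactly by $\operatorname{opt}(p)$, because $w_B(\hat\zeta)=1$ for those reports.

At a point $(\zeta,v)$, the link chooses a $\Lambda$-sparse $x$ minimizing $\|Qx-v\|$ and returns the index of a largest entry. Since $\|Q(x-\hat x)\|\le2\|v-\hat v\|$, column independence gives $x\to\hat x$ as $v\to\hat v$. The link is therefore Bayes optimal on a neighborhood of the minimizer. Strong convexity gives (2). □

**Theorem 10 (Near-linear dimension).** *There are absolute constants $c,C>0$ such that, whenever $s\ge C$, $0\le\theta\le1$, $1/s\le\rho\le c$ and $\varepsilon\le\rho\vartheta^2/s$,*

$$D_s(\theta,\varepsilon)\le C\,\frac{s\log s}{\log(1/\rho)}.$$

*Moreover, the nonempty Bayes reports of each $p\in\mathcal P(\theta,\varepsilon)$ form a chain.*

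*Proof.* By monotonicity, assume $\varepsilon=\rho\vartheta^2/s$. We construct an adaptive statistic, first on $\mathcal P^+$. Its initial block is $m$, which determines $h,\ell,H$ and $\delta$. Put $\eta=s^{-7}$ and $\xi=8\delta/\ell=8C_0\rho$. For small $c$, we have $\xi\le\sqrt\rho\le1/2$.

*The queries.* Let $\nu_1$ be uniform on orderings. In round $k$, query the $s$ coefficients of the modular function

$$N^{\nu_k}=\mathbb E_{A\sim p}\big[(h(\cdot)J(A,\cdot))^{\nu_k}\big].$$

From the answers, form

$$E_k=H-H^{\nu_k},\qquad N_k=N^{\nu_k}+\delta E_k,\qquad\lambda_k=\max_{B\ne\varnothing}\frac{N_k(B)}{H(B)},\qquad G_k=\lambda_kH-N_k.$$

Let $\nu_{k+1}$ maximize

$$\min_{B\ne\varnothing}\frac{G_k^\nu(B)}{H(B)}-\eta\|\nu\|_2^2 \tag{15}$$

over laws on orderings. The objective is strictly concave, so the maximizer is unique and depends continuously on the answers. Each query is thus continuous on the compact set of histories produced by $\mathcal P^+$. Extend it to all histories by Tietze's theorem.

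*Contraction.* Let $p\in\mathcal P^+$. Submodularity of $\delta H\pm N$ gives $|N-N^{\nu_k}|\le\delta E_k$. Hence

$$N\le N_k\le N+2\delta E_k. \tag{16}$$

In particular, $\lambda_k\ge\lambda$ and $\lambda_k-\delta\ge\ell/4$. The function $G_k$ is nonnegative, vanishes at $\varnothing$, and equals $(\lambda_k-\delta)H$ plus a modular function. Edmonds' theorem supplies $\nu$ with $G_k^\nu\ge0$. The choice (15) therefore ensures $G_k^{\nu_{k+1}}\ge-\eta H$. It follows that

$$\frac\ell4E_{k+1}\le(\lambda_k-\delta)E_{k+1}=G_k-G_k^{\nu_{k+1}}\le(\lambda_k+\eta)H-N. \tag{17}$$

Combining (16) and (17) gives $N_{k+1}\le(1-\xi)N+\xi(\lambda_k+\eta)H$. Since $N\le\lambda H$,

$$\lambda_{k+1}-\lambda\le\xi(\lambda_k-\lambda+\eta).$$

The bounds on $H$ and (16) give $\lambda_1-\lambda\le s^5$. After

$$R=1+\left\lceil\frac{12\log s}{\log(1/\xi)}\right\rceil\lesssim\frac{\log s}{\log(1/\rho)}$$

rounds, we have $\lambda_R-\lambda\le2\eta$.

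*The list.* Let $B$ be a nonempty Bayes report. Then $N(B)=\lambda H(B)$ and $H(B)\le s$, so (17) gives $E_{R+1}(B)\le12\eta s/\ell$. By (3), (11) and item 3 of Proposition 8,

$$\Pr_{\omega\sim\nu_{R+1}}\{B\text{ is not a prefix of }\omega\}\le12\eta s^5/\ell<1/2.$$

Two sets that are each prefixes with probability above $1/2$ are prefixes of a common ordering. Such sets therefore form a chain. This chain is determined by the statistic and has at most $s+1$ members, including $\varnothing$.

By Lemma 6, laws in $\mathcal P(\theta,\varepsilon)\setminus\mathcal P^+$ have only the empty Bayes report. Lemma 9 applies with $d=s(R+1)$ and $\Lambda=s+1$. □

## 7 The Dependence Threshold

**Theorem 11 (Threshold).** *Fix $\theta_0\in[0,1)$. There are $c,C>0$ such that (1) holds for all $s\ge C$ and $0\le\theta\le\theta_0$. For each fixed $a>0$, we also have $D_s(\theta,\varepsilon)=\Theta(s)$ throughout $0<\varepsilon\le\vartheta^2s^{-1-a}$.*

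*Proof.* Proposition 4(a) gives the linear lower bound. Theorem 10 gives the upper bounds, with constant $\rho$ and with $\rho=s^{-\min\{a,1\}}$. For the exponential bound, apply Theorem 5 with $\tau=(1+\theta_0^2)/2$ and $\beta=(1-\tau)/2$. □

**Corollary 12 (No score restriction).** *There is $c>0$ such that $D_s(\varepsilon)=O(s\log s)$ for $\varepsilon\le c(\log s)^2/s^3$. For every $\beta>0$ there is $C_\beta$ such that $D_s(\varepsilon)\ge2^{(1-\beta)s}$ for $\varepsilon\ge C_\beta(\log s)^2/s^3$ and all large $s$.*

The second statement is Theorem 5 with $\theta_0=0$ and small $\tau$. Proposition 4(b) adds a separation between two kinds of surrogate.

**Corollary 13 (Convex losses versus fixed features).** *For $0<\varepsilon\le c(\log s)^2/s^3$, some convex surrogate of dimension $O(s\log s)$ is calibrated on $\mathcal P(0,\varepsilon)$. Every fixed feature map whose mean determines a Bayes report on that family has dimension at least $(1-o(1))2^s$.*

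All these bounds also hold if the total-variation neighborhood is replaced by the contaminated laws $(1-\varepsilon)\pi_q+\varepsilon p'$, with $p'$ arbitrary and $\varepsilon\le1$. That family is smaller, and it still contains a neighborhood of each witness.

## 8 Related Work and Scope

**Calibration dimension of Jaccard.** Dewasurendra (2026) and Zhang (2026) establish the distribution-free bounds $2^{s-1}$ and $2^s-1$. We borrow their plan of tying reports around a core, invoking nonsingularity, and applying the theorem of Ramaswamy and Agarwal (2016). Theorem 5 reaches almost the same exponent while asking for calibration only at polynomially small distance from independence. Zhang (2026) also gives polynomial-dimensional surrogates with a positive regret floor. Theorem 10 has no such floor, but it restricts the laws.

**Independent labels.** Dai and Li (2023, Lemma 13) derive the Bayes rule under independence. Wang and Dai (2025) accelerate it with reciprocal-moment approximations of the kind used in Lemma 2. Wang and Dai (2026) study a relaxation of the independence assumption in segmentation. The integral behind (4) is classical (Chao and Strawderman, 1972). We are not aware of an earlier version of Lemma 3, or of bounds on calibration dimension in terms of distance from independence.

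**Elicitation and optimization.** Agarwal and Agarwal (2015) prove distribution-free lower bounds for calibrated linear properties. Proposition 4(b) is a local argument of that type. Estimating one quantity after another is the idea of conditional elicitability (Emmer et al., 2015), and Vandermonde recovery of sparse vectors is standard. The iteration in Theorem 10 combines fractional programming (Dinkelbach, 1967) with the greedy linearization of Narasimhan and Bilmes (2005). Its contraction is analogous to linear convergence under relative smoothness and relative strong convexity (Lu et al., 2018).

**Scope.** The threshold is determined up to constants. Just below it, a factor $\log s$ separates our dimension bounds. The lower bounds use full neighborhoods of their witnesses, so they do not apply to a surrogate calibrated only on mixtures of three product laws. The upper bound concerns the number of coordinates, and we make no claim that its surrogate is well conditioned or efficiently computable. The floor $(\log s)/s$ in $\vartheta$ comes from competition with the empty report and uses the convention $J(\varnothing,\varnothing)=1$.
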